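\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath,amsthm,mathtools,booktabs,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Rot}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title[Query advantage in the Gaussian-process regime]{A tight superpolynomial query advantage for trained quantum neural networks in the Gaussian-process regime}
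\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wide quantum neural networks without barren plateaus train in the lazy regime and behave as Gaussian processes. It has been suggested that they may outperform classical learners when their light cones carry Hilbert spaces of superpolynomial dimension. We prove that they can, in the query model, and we determine the size of the advantage.
Our network has $m$ qubits and light cones of at most $q$ qubits. It consists only of uniformly initialized one-qubit rotations and of two rounds of phase gates that upload the input. We exhibit a classification task that this network learns from one example by gradient descent, with polynomially many queries to the data. Every classical learner needs $m^{\Omega(\log(q/\log m))}$ queries, however many examples it receives. The separation is unconditional, and it persists without error correction under any constant rate of depolarizing noise between the gates.
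The exponent is optimal: for networks of any polynomial depth with the same initialization, low-weight Pauli propagation computes the limit Gaussian process in time $m^{O(\log(2+q/\log m))}$. In this model, therefore, a superpolynomial advantage exists exactly when $q/\log m$ diverges, and its maximum size is $m^{\Theta(\log m)}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A quantum neural network is a circuit whose gates depend on an input and on adjustable angles. Its output is the expectation value of an observable. The angles are drawn at random and then trained by gradient descent. Such a model is useful only if the training succeeds and a classical computer cannot easily match the result. These two requirements pull in opposite directions. Circuits that are too random have exponentially small gradients, the so-called barren plateaus \cite{mcclean}, while the structure that removes barren plateaus often permits a classical simulation \cite{cerezo}.

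For wide networks, the first requirement is well understood. After the analysis of constant depth by Abedi, Beigi and Taghavi \cite{abedi}, Girardi and De Palma \cite{GDP} treated networks on $m$ qubits whose light cones may grow as a small power of $m$. In the absence of barren plateaus, they proved that training is \emph{lazy}, meaning that each angle barely moves, and that the trained function converges to a Gaussian process. Melchor Hernandez, Girardi, Pastorello and De Palma \cite{MGPD} made this convergence quantitative and uniform in the training time. The reason for allowing growing light cones is the second requirement. A light cone of $q$ qubits carries a Hilbert space of dimension $2^q$, and \cite[Section 2.7]{MGPD} points to the networks for which $2^q$ is superpolynomial as candidates for a quantum advantage.

The evidence on this proposal has been negative. If the non-trainable gates are Clifford, the limit process is classically computable in polynomial time \cite{MPD}. If the initialization scrambles each qubit, Angrisani \emph{et al.}\ \cite{angrisani} showed that only Pauli strings of logarithmic weight contribute to the output, whatever the other gates are. Random initialization thus destroys the global interference on which the usual quantum algorithms depend.

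The known separations keep the relevant computation away from this randomness. The algorithms for Simon's problem \cite{simon} and for Forrelation \cite{forrelation} use precisely tuned gates. The learning advantages of \cite{LAT,gilfuster} rest on a fixed subcircuit that solves a problem assumed to be classically hard. The oracle separation for noisy circuits of Chen, Cotler, Huang and Li \cite{nisq} protects Simon's algorithm with a concatenated code. The unconditional results of \cite{zhang,zhao} concern restricted families of classical models. The question left open by \cite{GDP,MGPD} is whether an advantage survives when every qubit is randomized between consecutive interactions and training never leaves the vicinity of that random point.

\subsection{Our results}
We answer this question in the query model. The input is a long table of signs. A classical learner reads its entries one at a time, and a quantum circuit uploads it through the corresponding diagonal gate. We add these \emph{phase gates} to the architecture of \cite{MGPD}, and we choose rotation axes for which the uniform initialization is a unitary $2$-design on each qubit. The first result is the following (see Theorems~\ref{thm:train} and~\ref{thm:lower} and Corollary~\ref{cor:sep} for the formal statements).

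\begin{thm}[Quantum advantage, informal statement]\label{intro:adv}
Fix any rate of depolarizing noise smaller than one, and let $C\log m\le q\le m$ for a suitable constant $C$. There are a classification task and a network with $m$ qubits, six layers and light cones of at most $q$ qubits, with the following properties.
\begin{enumerate}
\item The network has no barren plateau. Its training is lazy, and its output is asymptotically Gaussian uniformly in the training time.
\item After gradient descent on a single example, it classifies a new input correctly with probability $1-o(1)$. Training and prediction use $\mathrm{poly}(m)$ queries, including the repetitions needed to estimate expectation values.
\item A classical learner needs $m^{\Omega(\log(q/\log m))}$ queries to beat a random guess by a constant, for any number of training examples.
\end{enumerate}
\end{thm}

The network has no fixed gates. It is a data re-uploading circuit \cite{reupload}, in which trainable one-qubit gates alternate with two phase gates. Essentially, it is the feature map of Havl\'i\v{c}ek \emph{et al.}\ \cite{havlicek} with the Hadamard gates replaced by random rotations. To our knowledge, no superpolynomial advantage was previously known for a lazily trained network with a locally scrambling initialization, even relative to an oracle.

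The exponent cannot be improved (see Theorem~\ref{thm:upper} for the formal statement).

\begin{thm}[Optimality, informal statement]\label{intro:opt}
Consider any network of polynomial depth with the same initialization and with light cones of at most $q$ qubits. A classical algorithm estimates its covariance and its neural tangent kernel to inverse-polynomial precision in time $m^{O(\log(2+q/\log m))}$.
\end{thm}

Theorem~\ref{intro:opt} is an adaptation of \cite{angrisani} to phase gates; our contribution is that it is tight. Table~\ref{tab:cost} displays the outcome for the light-cone sizes discussed in \cite{MGPD}. The dimension $2^q$ correctly locates the onset of a superpolynomial advantage, but greatly overestimates its size. We also deduce that the exponent of low-weight Pauli propagation is optimal, in the query model, for estimating a single expectation value (Appendix~\ref{app:pauli}).

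\begin{table}[ht]
\caption{Worst-case classical cost of computing the limit Gaussian process.}\label{tab:cost}
\begin{tabular}{lll}
\toprule
Qubits in a light cone & Local dimension & Classical cost\\
\midrule
$O(\log m)$ & $m^{O(1)}$ & $m^{O(1)}$\\
$\log^a m$, with $a>1$ & $m^{\log^{a-1}m}$ & $m^{\Theta(\log\log m)}$\\
$m^{a}$, with $0<a<1$ & $2^{m^a}$ & $m^{\Theta(\log m)}$\\
\bottomrule
\end{tabular}
\end{table}

The construction works entirely within the Pauli strings that survive the initialization, which have weight $k=O(\log m)$. An input consists of two tables. The first has a hidden subspace of periods. The second correlates weakly with a hidden polynomial of degree $k$, whose monomials are the periods of a certain shape. Read backwards, the circuit turns the measured observable into this polynomial. The random rotations then convert each monomial into a bit flip with probability $(2/3)^k$, which is inverse polynomial. The first phase gate leaves such a string short, because it flips along a period. In this way the network tests superpolynomially many monomials at once. Each of them carries too little weight to be detected classically, and a random shift of each example prevents a classical learner from comparing two examples directly.

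Hidden periods come from Simon \cite{simon}, and the use of signs of correlated Gaussian variables comes from Forrelation \cite{aaronson,forrelation}. The training argument is of the kind used in \cite{chizat,GDP,MGPD}. The scope of the result should also be clear. A phase gate acts on many qubits and counts as one query, and noise acts before and after it, not inside it. The data are synthetic. We prove no advantage for circuits made only of two-qubit gates: these have a description of polynomial length, so no superpolynomial query lower bound can hold for them.

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:gates} collects two facts about the random gates. Section~\ref{sec:task} defines the task and the network. The results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:init}--\ref{sec:upper}. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}
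We write $\log$ for the logarithm in base $2$ and $|\cdot|$ for the Euclidean norm or the cardinality. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function under the uniform probability measure. Subsets of $\{1,\dots,d\}$ are identified with vectors of $\F_2^d$. We set $\chi_S(y)=(-1)^{S\cdot y}$ and expand a function on $\F_2^d$ as $g=\sum_S\hat g(S)\chi_S$. The weight $|P|$ of a Pauli string $P$ is the size of its support, and $Z_S=\prod_{j\in S}Z_j$.

\subsection{Training data and queries}
An input $x$ is a finite list of tables $g:\F_2^d\to\{\pm1\}$, and its label is a sign $\ell$. A quantum query is one application of the phase gate $D_g|y\rangle=g(y)|y\rangle$, possibly controlled by one more qubit. A classical query returns one entry $g(y)$.

A \emph{classical learner} receives the labels $\ell^{(1)},\dots,\ell^{(n)}$ of the training inputs $x^{(1)},\dots,x^{(n)}$. It queries these inputs and a test input $x^{(0)}$, and then guesses $\ell^{(0)}$. It may be adaptive and randomized, and its computation is unrestricted. All entries have modulus one, so the sampling access used in dequantized algorithms \cite{tang} would give it nothing more.

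\subsection{Quantum neural networks}\label{sub:qnn}
We consider circuits on $m$ qubits of the form
\begin{equation}\label{eq:circuit}
U(\Theta,x)=V_\Lambda(x)W_\Lambda(\Theta)\cdots V_1(x)W_1(\Theta),
\end{equation}
applied to $|0^m\rangle$. Each $V_i(x)$ is a product of gates on disjoint qubits. These are either phase gates, or one- and two-qubit gates whose matrices are given explicitly and may depend on $x$. Each $W_i(\Theta)$ applies to every qubit the \emph{trainable gate}
\begin{equation}\label{eq:gate}
e^{-i\theta''X}\,e^{-i\theta'(X+\sqrt2\,Y)/\sqrt3}\,e^{-i\theta Z},
\end{equation}
with three angles of its own. At initialization all angles are independent and uniform on $[0,\pi]$. In the terminology of \cite{MGPD}, the circuit has $L=3\Lambda$ layers.

We allow noise of fixed strength. Given $\lambda\in(0,1]$, the channel $\rho\mapsto\lambda\rho+(1-\lambda)\tr(\rho)I/2$ follows every trainable gate and precedes every measurement. The case $\lambda=1$ is noiseless. The network generates the function
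\begin{equation}
f(\Theta,x)=\frac1N\sum_{j=1}^m f_j(\Theta,x),
\end{equation}
where $f_j$ is the final expectation value of a traceless observable $O_j$ on qubit $j$, of norm at most one, and $N$ is a normalization.

\subsection{Light cones}
Start from a qubit $j$ and go through $V_\Lambda,\dots,V_1$, adding at each step the qubits of every gate that touches the current set. The final set is the \emph{light cone} of $j$. Only gates acting within this set are needed to compute $f_j$. We denote by $q$ an upper bound on the size of the light cones.

\subsection{The neural tangent kernel and the Gaussian process}
The network is trained on the loss $\Loss(\Theta)=\frac12\sum_{i=1}^n(f(\Theta,x^{(i)})-\ell^{(i)})^2$, by the gradient flow $\dot\Theta_t=-\nabla\Loss(\Theta_t)$ or by gradient descent. The covariance at initialization and the neural tangent kernel are
\begin{equation}
\K_0(x,x')=\E_\Theta\, f(\Theta,x)f(\Theta,x'),\qquad K(x,x')=\E_\Theta\,\nabla f(\Theta,x)\cdot\nabla f(\Theta,x').
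\end{equation}
Let $\bx$ and $\boldsymbol\ell$ collect the training inputs and labels, let $\mathbf K=K(\bx,\bx)$, and let $G$ be a centered Gaussian process with covariance $\K_0$. The limit process of \cite{GDP,MGPD} at time $t$ is
\begin{equation}\label{eq:GP}
x\longmapsto G(x)-K(x,\bx)\,\mathbf K^{-1}\bigl(I-e^{-t\mathbf K}\bigr)\bigl(G(\bx)-\boldsymbol\ell\bigr).
\end{equation}
Its mean tends to $\mu_\infty(x)=K(x,\bx)\mathbf K^{-1}\boldsymbol\ell$ as $t\to\infty$.

As a function of one angle, an expectation value $\varphi$ is an affine combination of $\cos2\theta_i$ and $\sin2\theta_i$. Hence
\begin{equation}\label{eq:shift}
\partial_i\varphi(\Theta)=\varphi(\Theta+\tfrac\pi4\mathbf e_i)-\varphi(\Theta-\tfrac\pi4\mathbf e_i).
\end{equation}
If $|\varphi|\le1$, the first and second partial derivatives are therefore bounded by $2$ and $4$. If a function of this form has mean zero and depends on $p$ angles, its Fourier modes are $e^{2i\omega\cdot\Theta}$ with $\omega\in\{0,\pm1\}^p\setminus\{0\}$, and Parseval's identity gives
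\begin{equation}\label{eq:poincare}
4\|\varphi\|^2\le\E_\Theta|\nabla\varphi|^2\le4p\|\varphi\|^2 .
\end{equation}
The same inequalities hold for a sum of such functions of disjoint sets of $p$ angles.

\section{Some facts about random one-qubit gates}\label{sec:gates}
Let $\mathsf u$ be the gate \eqref{eq:gate}, and define $\Rot\in SO(3)$ by $\mathsf u^\dagger\sigma_a\mathsf u=\sum_b\Rot_{ab}\sigma_b$, where $(\sigma_1,\sigma_2,\sigma_3)=(X,Y,Z)$. The cosines between consecutive axes in \eqref{eq:gate} are zeros of the first two Legendre polynomials, in the spirit of \cite{bannai}.

\begin{lem}\label{lem:design}
We have $\E\,\Rot_{ab}=0$ and $\E\,\Rot_{ab}\Rot_{a'b'}=\frac13\mathbf 1[a=a',\,b=b']$.
\end{lem}
\begin{proof}
The matrix $\Rot$ is a product of independent uniform rotations about three axes with $n_1\cdot n_2=0$ and $n_2\cdot n_3=1/\sqrt3$. A uniform rotation $\Rot_n$ about $n$ has mean $nn^T$, which gives the first claim.

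The map $H\mapsto\E\,\Rot_nH\Rot_n^T$ fixes $I$. On antisymmetric matrices it is the orthogonal projection onto the cross-product matrix $[n]_\times$. On traceless symmetric matrices it is the orthogonal projection onto $nn^T-I/3$. For two axes $n$ and $n'$, the Hilbert--Schmidt products of these matrices are $2\,n\cdot n'$ and $(n\cdot n')^2-1/3$, respectively. The composition of the three maps therefore vanishes on both subspaces. Thus $\E\,\Rot H\Rot^T=\frac13\tr(H)I$, which is the second claim.
\end{proof}

In the Heisenberg picture, a noisy round of trainable gates maps a Pauli string $P$ to $\mathcal W(P)=\sum_Q\mathcal W_{PQ}\,Q$. The sum runs over the strings with the same support as $P$, and $\mathcal W_{PQ}$ is a product of one entry of $\lambda\Rot$ for each qubit of that support. For such pairs, Lemma~\ref{lem:design} gives
\begin{equation}\label{eq:orth}
\E\,\mathcal W_{PQ}\mathcal W_{P'Q'}=(\lambda^2/3)^{|P|}\,\mathbf 1[P=P',\,Q=Q'].
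\end{equation}
The following consequence is due to Huang, Chen and Preskill \cite{HCP}; see also \cite{angrisani}.

\begin{lem}\label{lem:damp}
For any fixed state $\rho$ and Hermitian operator $H=\sum_Pc_PP$,
\[
\E\,\bigl(\tr\mathcal W(H)\rho\bigr)^2\le\sum_Pc_P^2\,(2/3)^{|P|}.
\]
\end{lem}
\begin{proof}
Apply \eqref{eq:orth} and the bound $\sum_{\supp Q\subseteq S}(\tr Q\rho)^2=2^{|S|}\tr\rho_S^2\le2^{|S|}$, where $\rho_S$ is the reduced state on $S$.
\end{proof}

\section{The learning task and the network}\label{sec:task}
Fix integers $k\ge1$ and $M\ge81\lambda^{-8}$, and set
\begin{equation}\label{eq:param}
d=kM,\qquad r=\Bigl\lfloor\frac k2\log M\Bigr\rfloor,\qquad \nu^2=\frac{2^r}{M^k},\qquad\delta=\Bigl(\frac{\lambda^2}{3}\Bigr)^k .
\end{equation}
Since $(5/6)^M$ and $(2/3)^{M-1}$ are at most $1/M$ for $M\ge81$, we have
\begin{equation}\label{eq:numbers}
\nu^2\le M^{-k/2}\le\delta^2,\qquad 2^{-r}\le2M^{-k/2},\qquad\max\{(5/6)^d,(2/3)^{d-k}\}\le M^{-k}\le\delta^4 .
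\end{equation}
Split $\{1,\dots,d\}$ into $k$ groups of size $M$. Let $\T$ be the family of the $M^k$ sets that contain exactly one element of each group.

\subsection{The task}
\begin{defn}\label{def:task}
The \emph{secret} consists of a uniform matrix $A\in\F_2^{r\times d}$ and of independent standard Gaussian variables $(\xi_S)_{S\in\T}$. It determines the polynomial
\begin{equation}
\psi(y)=\nu\sum_{S\in\T:\ AS=0}\xi_S\,\chi_S(y),\qquad y\in\F_2^d .
\end{equation}
To draw an \emph{example}, choose independently a uniform label $\ell\in\{\pm1\}$, a uniform shift $u\in\F_2^d$, a uniform table $w:\F_2^r\to\{\pm1\}$ and standard Gaussian variables $(\zeta_y)_{y\in\F_2^d}$. The input is $x=(g_1,g_2)$, where
\begin{equation}
g_1(y)=\chi_u(y)\,w(Ay),\qquad g_2(y)=\sign\bigl(\ell\,\delta\,\psi(y+u)+\zeta_y\bigr).
\end{equation}
The secret is drawn once. Given the secret, the training and test examples are independent. The learners know this procedure, but not the secret.
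\end{defn}

Given $A$, the polynomial $\psi$ is a centered Gaussian field with covariance $\kappa_A(y+y')$, where
\[
\kappa_A=\nu^2\sum_{S\in\T:\ AS=0}\chi_S .
\]
We also set $\kappa_*=M^{-k}\sum_{S\in\T}\chi_S$.

\begin{lem}\label{lem:secret}
For every $y$ we have $\E\,\kappa_A(y)=\kappa_*(y)$. Moreover, if $u$ is uniform and independent of $A$,
\[
\E\bigl(\kappa_A(y)-\kappa_*(y)\bigr)^2\le\nu^2,\qquad\E\,\kappa_A(u)^2=\nu^2,\qquad\E\bigl(\|\psi\|^2-1\bigr)^2\le3\nu^2 .
\]
\end{lem}
\begin{proof}
Two distinct nonzero vectors of $\F_2^d$ are linearly independent. The events $\{AS=0\}$, for $S\in\T$, are therefore pairwise independent, each with probability $2^{-r}$. The formula for the mean follows from $\nu^22^{-r}=M^{-k}$, and the variance of $\kappa_A(y)$ is at most $\nu^4M^k2^{-r}=\nu^2$. Parseval's identity gives $\E\,\kappa_A(u)^2=\nu^4M^k2^{-r}$. Finally, $\|\psi\|^2=\nu^2\sum_S\xi_S^2\,\mathbf 1[AS=0]$ has mean one and pairwise independent terms, and $\E\,\xi_S^4=3$.
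\end{proof}

\subsection{The network}
\begin{defn}\label{def:net}
A \emph{block} has $d$ data qubits and one control qubit. It applies, in this order, a trainable gate to every qubit, the gate $D_{g_1}$ to the data qubits, another trainable gate to every qubit, and the controlled gate $D_{g_2}$. It then measures $X$ on the control qubit. We denote the expectation value by $\varphi(\theta,x)$, where $\theta$ collects the $p=6(d+1)$ angles of the block.

The \emph{network} consists of $B$ blocks with independent angles $\Theta=(\theta_1,\dots,\theta_B)$. It generates
\begin{equation}\label{eq:net}
f(\Theta,x)=\frac1N\sum_{b=1}^B\varphi(\theta_b,x),\qquad N=\sqrt{Bv},\qquad v=\frac{2\lambda^6}{3\pi}\,2^k\delta^4 .
\end{equation}
\end{defn}
This is a network of the form \eqref{eq:circuit} with $m=B(d+1)$ and $L=6$, in which $O_j=0$ on the data qubits. It does not depend on the secret.

\section{Main results}\label{sec:main}
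In the first theorem, probabilities refer to the secret, the examples and the initialization. The implicit constants are absolute.

\begin{thm}[The trained network, formal statement]\label{thm:train}
Let $k$ exceed an absolute constant, set $\eps=2^{-k/10}$, and assume that
\begin{equation}\label{eq:hyp}
p\le2^{k/5},\qquad N\ge2^k .
\end{equation}
Train the network of Definition~\ref{def:net} on the single example $(x^{(1)},\ell^{(1)})$, and let $(x^{(0)},\ell^{(0)})$ be a test example. Write $K_1=K(x^{(1)},x^{(1)})$ and $\Xi=\ell^{(1)}f(\Theta_0,x^{(1)})$. With probability $1-O(\eps^2)$ the following statements hold.
\begin{enumerate}
\item[(a)] \emph{Kernels.} For $i,j\in\{0,1\}$ we have $\K_0(x^{(i)},x^{(j)})=\ell^{(i)}\ell^{(j)}+O(\eps)$. Moreover, $K_1\ge3$ and $\mu_\infty(x^{(0)})=\ell^{(0)}+O(\eps)$.
\item[(b)] \emph{Lazy training.} Along the gradient flow, for all $t\ge0$ and all inputs $x$,
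\[
\|\Theta_t-\Theta_0\|_\infty\le\frac1{\eps N},\qquad f(\Theta_t,x)=f(\Theta_0,x)+\nabla f(\Theta_0,x)\cdot(\Theta_t-\Theta_0)+O(\eps^6).
\]
\item[(c)] \emph{Gaussian limit.} For all $t\ge0$ and $i\in\{0,1\}$,
\[
f(\Theta_t,x^{(i)})=\ell^{(i)}\bigl(1-e^{-K_1t}+e^{-K_1t}\,\Xi\bigr)+O(\eps^2).
\]
The law of $\Xi$ given the two examples is within $O(\eps)$ of the standard Gaussian law in Kolmogorov distance.
\item[(d)] \emph{Finitely many measurements.} Gradient descent with $6pk$ steps of size $1/(6p)$, with each gradient estimated from $m^{O(1)}$ runs of the circuit, reaches a point $\Theta$ with $f(\Theta,x^{(0)})=\ell^{(0)}+O(\eps^2)$. The test label is thus obtained with $m^{O(1)}$ queries and elementary operations.
\end{enumerate}
\end{thm}
\begin{proof}
See Sections~\ref{sec:init} and~\ref{sec:train}.
\end{proof}

\begin{thm}[Classical lower bound, formal statement]\label{thm:lower}
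For every number $n$ of training examples, a classical learner that makes at most $\tau$ queries guesses the test label of Definition~\ref{def:task} with probability at most $\frac12+3\tau^3M^{-k/4}$.
\end{thm}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

\begin{thm}[Classical upper bound, formal statement]\label{thm:upper}
Consider any network of Section~\ref{sub:qnn} with $N\ge1$ and with light cones of at most $q$ qubits. Let $0<\gamma<1/2$ and $k_0=\lceil\log(mL/\gamma)\rceil$. Given query access to $x$ and $x'$, a classical algorithm estimates $\K_0(x,x')$ and $K(x,x')$ to within $\gamma$, with probability at least $1-\gamma$, in time $(2+q/k_0)^{O(k_0)}$.
\end{thm}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

\begin{cor}[Quantum advantage]\label{cor:sep}
For every $\lambda\in(0,1]$ and $\alpha\in(0,1/4]$ there is $c>0$ with the following property. Let $m$ be large and $81\lambda^{-8}\log m\le q\le m$. Then there are a task and a six-layer network on $m$ qubits, with light cones of at most $\min\{q,m^\alpha\}$ qubits and with $N\ge m^{1/2-\alpha}$, such that:
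\begin{enumerate}
\item the conclusions of Theorem~\ref{thm:train} hold with $\eps\le m^{-c}$;
\item every classical learner making at most $m^{c\log(q/\log m)}$ queries succeeds with probability at most $\frac12+m^{-c}$.
\end{enumerate}
\end{cor}
\begin{proof}
For a small constant $c_1\le1/2$, take
\[
k=\lfloor c_1\log m\rfloor,\qquad M=\min\bigl\{\lfloor(q-1)/k\rfloor,\lfloor2^{k/10}\rfloor\bigr\},\qquad B=\lfloor m/(d+1)\rfloor,
\]
and leave the remaining qubits unmeasured. For large $m$ we have $M\ge81\lambda^{-8}$ and $p\le2^{k/5}$. Also $N^2=Bv\ge mC_\lambda^{-k}$ for a constant $C_\lambda$. If $c_1$ is small enough, then $N\ge m^{1/2-\alpha}\ge2^k$ and $d+1\le m^\alpha$, so Theorem~\ref{thm:train} applies. Both terms in the definition of $M$ are at least $(q/\log m)^{c_1/20}$. The second claim follows from Theorem~\ref{thm:lower} with $\tau=\lfloor M^{k/13}\rfloor$.
\end{proof}

\begin{rem}
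The error bounds of \cite{MGPD} vanish when the light cones are at most a sufficiently small power of $m$ and $N$ is sufficiently close to $\sqrt m$. For small $\alpha$, our networks lie in that range. Part (c) of Theorem~\ref{thm:train} is the process \eqref{eq:GP} for the kernels $\ell^{(i)}\ell^{(j)}$ and $K_1\ell^{(i)}\ell^{(j)}$. We prove it directly, since \cite{MGPD} treats noiseless two-qubit gates.
\end{rem}

\begin{rem}
On matrices $\mathbf K\succeq aI$, the map $\mathbf K\mapsto\mathbf K^{-1}(I-e^{-t\mathbf K})=\int_0^te^{-s\mathbf K}\,ds$ has Lipschitz constant at most $a^{-2}$, uniformly in $t$. Suppose that $L$, $n$ and $1/a$ are polynomial in $m$. Theorem~\ref{thm:upper} then gives the mean and covariance of \eqref{eq:GP} to inverse-polynomial precision in time $m^{O(\log(2+q/\log m))}$. Conversely, by Theorem~\ref{thm:train}(a), an estimate of $\mu_\infty(x^{(0)})$ to within $1/2$ reveals the test label. Together with Corollary~\ref{cor:sep}, this gives Table~\ref{tab:cost}.
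\end{rem}

\section{The network at initialization}\label{sec:init}
The next proposition is the core of the quantum side. Up to the label, all inputs generate nearly the same function of the angles. It does not require \eqref{eq:hyp}.

\begin{prop}\label{prop:init}
We have $\E_\theta\,\varphi(\theta,x)=0$ for every $x$. Moreover, there is a function $\bar f(\Theta)$, determined by the secret, such that $\|\bar f\|=\|\psi\|$ and
\[
\E\,\bigl\|f(\cdot,x)-\ell\bar f\bigr\|^2\le32\cdot2^{-k},
\]
where the expectation is over the secret and the example $(x,\ell)$.
\end{prop}

\begin{proof}
\emph{Step 1: the control qubit factors out.}
Conjugation by the controlled gate $D_{g_2}$ maps the measured observable $X$ to $X\otimes D_{g_2}$. No earlier gate couples the control qubit to the data. Hence
\[
\varphi(\theta,x)=h(\theta)\,\mathcal G[g_2](\theta),\qquad h=\lambda^3\bigl(\Rot^{(2)}\Rot^{(1)}\bigr)_{13}.
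\]
Here $\Rot^{(1)}$ and $\Rot^{(2)}$ are the two rotations of the control qubit. For a real function $g$, we write $\mathcal G[g]$ for the expectation value of $\sum_S\hat g(S)Z_S$ after the second round of trainable gates. The factor $h$ is independent of $\mathcal G[g_2]$, and Lemma~\ref{lem:design} gives $\E h=0$ and $\E h^2=\lambda^6/3$. This proves the first claim.

Let $\mathcal W^{(1)}$ and $\mathcal W^{(2)}$ be the two rounds on the data qubits. Denote by $\langle\,\cdot\,\rangle$ the expectation in the state after the first round, so that $\langle Q\rangle=\mathcal W^{(1)}_{Q,Z_{\supp Q}}$ for a Pauli string $Q$. Then
\begin{equation}\label{eq:G}
\mathcal G[g]=\sum_S\hat g(S)\sum_{\supp P=S}\mathcal W^{(2)}_{Z_S,P}\,\langle D_{g_1}PD_{g_1}\rangle .
\end{equation}
Let $T=T(P)$ be the set of qubits on which $P$ equals $X$ or $Y$. Since $P$ maps $|y\rangle$ to a multiple of $|y+T\rangle$,
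\begin{equation}\label{eq:conj}
D_{g_1}PD_{g_1}=P\,D_{\beta_T},\qquad\beta_T(y)=g_1(y)g_1(y+T)=\chi_T(u)\,w(Ay)\,w(Ay+AT).
\end{equation}

\emph{Step 2: linearizing the second table.}
Let $c_0=\sqrt{2/\pi}$. For a standard Gaussian variable $\zeta$, the function $\mathsf s(a)=\E\sign(a+\zeta)=c_0\int_0^ae^{-t^2/2}\,dt$ satisfies $|\mathsf s(a)-c_0a|\le a^2/2$. Put $a_y=\ell\delta\psi(y+u)$ and decompose $g_2=g_{\rm lin}+g_{\rm rem}+g_{\rm noise}$, where
\[
g_{\rm lin}(y)=c_0a_y,\qquad g_{\rm rem}(y)=\mathsf s(a_y)-c_0a_y,\qquad g_{\rm noise}(y)=g_2(y)-\mathsf s(a_y).
\]
By Lemmas~\ref{lem:damp} and~\ref{lem:secret},
\begin{equation}\label{eq:rem}
\E\,\|\mathcal G[g_{\rm rem}]\|^2\le\E\,\|g_{\rm rem}\|^2\le\tfrac34\delta^4\,\E\,\kappa_A(0)^2\le\tfrac34\delta^4(1+\nu^2)\le\delta^4 .
\end{equation}
Given $(a_y)_y$, the values of $g_{\rm noise}$ are independent and centered, with variance at most one. Thus $\E\,\hat g_{\rm noise}(S)^2\le2^{-d}$ for every $S$, and Lemma~\ref{lem:damp} gives
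\begin{equation}\label{eq:noise}
\E\,\|\mathcal G[g_{\rm noise}]\|^2\le2^{-d}\sum_S(2/3)^{|S|}=(5/6)^d\le\delta^4 .
\end{equation}

\emph{Step 3: the signal.}
The coefficient $\hat g_{\rm lin}(S)=\ell c_0\delta\,\hat\psi(S)\chi_S(u)$ vanishes unless $S\in\T$ and $AS=0$. For such $S$, consider the $2^k$ strings $P$ with $\supp P=T(P)=S$. By \eqref{eq:conj}, they satisfy $D_{g_1}PD_{g_1}=\chi_S(u)P$. The two factors $\chi_S(u)$ cancel, so the contribution of these strings to \eqref{eq:G} is $\ell F$, where
\[
F=c_0\delta\sum_{S\in\T}\hat\psi(S)\sum_{P\in\{X,Y\}^S}\mathcal W^{(2)}_{Z_S,P}\,\mathcal W^{(1)}_{P,Z_S}.
\]
The function $F$ is determined by the secret. Since $(\lambda^2/3)^k=\delta$, equation \eqref{eq:orth} gives
\begin{equation}\label{eq:F}
\|F\|^2=c_0^2\,2^k\delta^4\,\|\psi\|^2 .
\end{equation}

\emph{Step 4: the other strings.}
Let $J=\mathcal G[g_{\rm lin}]-\ell F$. We apply \eqref{eq:orth} to $\mathcal W^{(2)}$ and use $\hat\psi(S)^2=\nu^2\xi_S^2\,\mathbf 1[AS=0]$. The table $g_1$ is independent of $\xi$, so
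\begin{equation}\label{eq:J}
\E\,\|J\|^2=c_0^2\,\delta^3\,M^{-k}\sum_{S\in\T}\ \sum_{\substack{\supp P=S\\T(P)\ne S}}\E\bigl[\langle D_{g_1}PD_{g_1}\rangle^2\bigm|AS=0\bigr].
\end{equation}
If $T(P)=\emptyset$, then $P=Z_S$ commutes with $D_{g_1}$, and the conditional expectation equals $\delta$.

Suppose now that $\emptyset\ne T=T(P)\subsetneq S$. By \eqref{eq:conj}, we have $D_{g_1}PD_{g_1}=\sum_{S'}\hat\beta_T(S')PZ_{S'}$. Up to phases, the operators $PZ_{S'}$ are distinct Pauli strings, of weight at least $|(S+S')\setminus T|$. Let $y$ be uniform in $\F_2^d$. Let $z\in\F_2^d$ vanish on $T$ and have independent entries outside $T$, each equal to $1$ with probability $1/3$. Applying \eqref{eq:orth} to $\mathcal W^{(1)}$ yields
\[
\E_\theta\langle D_{g_1}PD_{g_1}\rangle^2\le\sum_{S'}\hat\beta_T(S')^2\,3^{-|(S+S')\setminus T|}=\E_{y,z}\bigl[\beta_T(y)\beta_T(y+z)\chi_S(z)\bigr].
\]
The product $\beta_T(y)\beta_T(y+z)$ is the product of the values of $w$ at the points $Ay$, $Ay+AT$, $Ay+Az$ and $Ay+AT+Az$. Its average over $w$ vanishes when these four points are distinct, that is, unless $AT=0$, $Az=0$ or $A(z+T)=0$.

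Given $AS=0$, any fixed vector outside $\{0,S\}$ lies in $\ker A$ with probability $2^{-r}$. We have $T\notin\{0,S\}$. Because $z$ vanishes on the nonempty set $T\subset S$, the vectors $z$ and $z+T$ also lie outside $\{0,S\}$, unless $z=0$ or $z=S+T$. Each of these two events has probability at most $(2/3)^{d-k}$. Therefore, by \eqref{eq:numbers},
\[
\E\bigl[\langle D_{g_1}PD_{g_1}\rangle^2\bigm|AS=0\bigr]\le3\cdot2^{-r}+2(2/3)^{d-k}\le8\delta^2 .
\]
There are at most $3^k\le1/\delta$ such strings $P$. Substituting in \eqref{eq:J}, we obtain
\begin{equation}\label{eq:Jbound}
\E\,\|J\|^2\le c_0^2\delta^3(\delta+8\delta)\le6\delta^4 .
\end{equation}

\emph{Step 5: conclusion.}
By \eqref{eq:rem}, \eqref{eq:noise} and \eqref{eq:Jbound}, we have $\E\,\|\mathcal G[g_2]-\ell F\|^2\le(2+\sqrt6)^2\delta^4\le20\delta^4$. Define
\[
\bar f(\Theta)=\frac1N\sum_{b=1}^Bh(\theta_b)F(\theta_b).
\]
Different blocks are independent and centered, and $N^2=B\,(\lambda^6/3)\,c_0^22^k\delta^4$. Hence \eqref{eq:F} gives $\|\bar f\|=\|\psi\|$, and
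\[
\E\,\|f(\cdot,x)-\ell\bar f\|^2\le\frac{20}{c_0^2\,2^k}=10\pi\cdot2^{-k}\le32\cdot2^{-k}.\qedhere
\]
\end{proof}

\section{The trained network}\label{sec:train}
Here we prove Theorem~\ref{thm:train}. Set
\[
F_i(\Theta)=\ell^{(i)}f(\Theta,x^{(i)}),\qquad E=F_0-F_1,\qquad\widehat K(\Theta)=|\nabla F_1(\Theta)|^2 .
\]
The loss is $\frac12(F_1-1)^2$, and the hypotheses \eqref{eq:hyp} read $p\le\eps^{-2}$ and $N\ge\eps^{-10}$.

\subsection{Estimates near the initial point}
Proposition~\ref{prop:init} and \eqref{eq:poincare} give $\E\,E(\Theta_0)^2=O(\eps^{10})$ and $\E\,|\nabla E(\Theta_0)|^2=O(\eps^8)$. We also have $\nu^2\le9^{-k}\le\eps^{10}$. By Markov's inequality, Proposition~\ref{prop:init} and Lemma~\ref{lem:secret}, with probability $1-O(\eps^2)$ the two examples satisfy
\begin{equation}\label{eq:good1}
\bigl|\|F_1\|-1\bigr|\le\eps,\qquad\|E\|\le\eps,\qquad\E_\Theta|\nabla E|^2\le\eps^6 .
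\end{equation}
On this event, $\K_0$ has the stated form, and \eqref{eq:poincare} gives $3\le K_1\le5p$. Moreover,
\[
\ell^{(0)}\mu_\infty(x^{(0)})=1+\frac{\E_\Theta\,\nabla E\cdot\nabla F_1}{K_1}=1+O(\eps^3)
\]
by the Cauchy--Schwarz inequality. This proves (a).

Given the examples, $\Xi=F_1(\Theta_0)$ is a sum of independent centered terms, each bounded by $1/N$, and its variance is $\|F_1\|^2$. The Berry--Esseen theorem places its law within $O(1/N+\eps)=O(\eps)$ of the standard Gaussian law. Similarly, $\widehat K(\Theta_0)$ is a sum of independent terms with values in $[0,4p/N^2]$. It has mean $K_1$ and variance at most $4pK_1/N^2\le20\eps^{16}$. Write $s_0=\Xi-1$. With probability $1-O(\eps^2)$, we have \eqref{eq:good1} and also
\begin{equation}\label{eq:good2}
|s_0|\le\eps^{-1},\qquad|\widehat K(\Theta_0)-K_1|\le\eps^3,\qquad|E(\Theta_0)|\le\eps^3,\qquad|\nabla E(\Theta_0)|\le\eps^3 .
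\end{equation}
From now on we assume both events.

The Hessian of $f(\cdot,x)$ is block diagonal, with blocks of size $p$ and entries bounded by $4/N$. For every $\Theta$ and $x$, therefore,
\begin{equation}\label{eq:hess}
\|\nabla^2f(\Theta,x)\|_{\rm op}\le4p/N\le4\eps^8 .
\end{equation}
Let $\mathcal B$ be the Euclidean ball of radius $2/\eps$ about $\Theta_0$. We have $|\nabla F_1(\Theta_0)|\le\sqrt{6p}\le3/\eps$. Taylor's formula, with \eqref{eq:good2} and \eqref{eq:hess}, then shows that throughout $\mathcal B$,
\begin{equation}\label{eq:ball}
|\widehat K-K_1|\le2\eps^3,\qquad2\le\widehat K\le6p,\qquad|E|=O(\eps^2).
\end{equation}
The last bound is the reason for generalization: inside $\mathcal B$, fitting the training label also fits the test label.

\subsection{Gradient flow}
The residual $s_t=F_1(\Theta_t)-1$ obeys $\dot s_t=-\widehat K(\Theta_t)s_t$, so it is monotone and does not change sign. While the flow is in $\mathcal B$,
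\[
|\dot\Theta_t|=|s_t|\,\widehat K(\Theta_t)^{1/2}\le|\dot s_t|/\sqrt2 .
\]
The path thus has length at most $|s_0|/\sqrt2<2/\eps$, and it never leaves $\mathcal B$. In particular, $|s_t|\le e^{-2t}/\eps$.

Each angle moves with speed at most $2|s_t|/N$, and integration gives the first part of (b). The second part follows from \eqref{eq:hess}. Finally, by \eqref{eq:ball},
\[
|s_t-e^{-K_1t}s_0|\le2\eps^3\,te^{-2t}\,|s_0|\le\eps^2 .
\]
This is (c) for $i=1$. The case $i=0$ follows from $|E(\Theta_t)|=O(\eps^2)$.

\subsection{Gradient descent with finitely many measurements}
Let $\eta=1/(6p)$. One run of the circuit uses $2B$ queries and gives an unbiased estimate of $f$ that is bounded by $m$. Note that $1/\eps\le N\le m$. By \eqref{eq:shift} and Hoeffding's inequality, $m^{O(1)}$ runs per step ensure that, with probability $1-\eps^2$, all the $6pk$ gradients are estimated with Euclidean error at most $\eps^7$.

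Let $\Theta^j$ be the iterates, starting from $\Theta^0=\Theta_0$. Write $s^j=F_1(\Theta^j)-1$, $\widehat K^j=\widehat K(\Theta^j)$ and $\Delta^j=\Theta^{j+1}-\Theta^j$, where the superscripts are indices. We show by induction that $\Theta^j\in\mathcal B$ and $|s^j|\le2/\eps$. If this holds at step $j$, then
\[
|\Delta^j|\le\eta|s^j|(\widehat K^j)^{1/2}+\eta\eps^7,\qquad\text{so that}\qquad|\Delta^j|^2=O(\eta\eps^{-2}).
\]
Taylor's formula and \eqref{eq:hess} give
\[
s^{j+1}=(1-\eta\widehat K^j)\,s^j+O(\eta\eps^6).
\]
Since $0\le1-\eta\widehat K^j\le1-2\eta$, it follows that
\[
|s^{j+1}|\le(1-2\eta)^{j+1}|s_0|+O(\eps^6),\qquad\eta\widehat K^j|s^j|\le|s^j|-|s^{j+1}|+O(\eta\eps^6).
\]
The second inequality telescopes and gives $\sum_{i\le j}|\Delta^i|\le|s_0|/\sqrt2+O(k\eps^6)<2/\eps$. This closes the induction.

After $6pk$ steps, the residual is at most $e^{-2k}/\eps+O(\eps^6)=O(\eps^6)$. Hence $F_0=F_1+E=1+O(\eps^2)$ at the final point. Another $m^{O(1)}$ runs, on the test input, determine the sign of the output with failure probability at most $\eps^2$. This proves (d) and completes the proof of Theorem~\ref{thm:train}.\qed

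\section{The classical lower bound}\label{sec:lower}
Here we prove Theorem~\ref{thm:lower}. We compare the answers seen by the learner with those of a reference experiment that does not involve the labels.

\subsection{The two experiments}
Fix the labels $\ell^{(0)},\dots,\ell^{(n)}$ and the internal randomness of the learner. We may assume that it makes exactly $\tau\ge1$ distinct queries. We strengthen it by answering a query to $g_2^{(i)}(y)$ with the real number
\[
\Gamma(i,y)=\ell^{(i)}\delta\,\psi(y+u^{(i)})+\zeta^{(i)}_y,
\]
of which $g_2^{(i)}(y)$ is the sign.

Let $\omega=(A,u^{(0)},\dots,u^{(n)})$. Given $\omega$, the field $\Gamma$ is independent of the tables $g_1^{(i)}$. It is centered and Gaussian, with covariance $I+\Sigma_\omega$, where
\[
\Sigma_\omega\bigl((i,y),(j,y')\bigr)=\delta^2\,\ell^{(i)}\ell^{(j)}\,\kappa_A\bigl(y+y'+u^{(i)}+u^{(j)}\bigr).
\]
Let $\mathsf P_\omega$ be the resulting law of the sequence of answers, which we call the transcript.

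In the \emph{reference experiment}, all the entries $g_1^{(i)}(y)$ are independent uniform signs. Independently of them, $\Gamma$ is centered and Gaussian with covariance $I+\Sigma_*$, where
\[
\Sigma_*\bigl((i,y),(j,y')\bigr)=\delta^2\,\mathbf 1[i=j]\,\kappa_*(y+y').
\]
Let $\mathsf Q$ be the law of the transcript in this experiment. It depends neither on $\omega$ nor on the test label.

Both $\Sigma_\omega$ and $\Sigma_*$ are positive semidefinite, and the entries of $\Sigma_*$ are bounded by one. Every fixed entry of the difference satisfies
\begin{equation}\label{eq:entry}
\E_\omega\bigl[(\Sigma_\omega-\Sigma_*)\bigl((i,y),(j,y')\bigr)^2\bigr]\le\nu^2 .
\end{equation}
For $i=j$, this is the variance bound of Lemma~\ref{lem:secret}. For $i\ne j$, the vector $u^{(i)}+u^{(j)}$ is uniform, and we use the identity $\E\,\kappa_A(u)^2=\nu^2$ of the same lemma.

\subsection{The likelihood ratio}
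A transcript determines the queried positions. By the chain rule, its density in either experiment is the joint density of the entries at those positions, evaluated at the answers. Let $\mathbf a$ be the vector of the real answers. Let $C_\omega$ and $C_*$ be the restrictions of $I+\Sigma_\omega$ and $I+\Sigma_*$ to the corresponding positions.

Say that a \emph{collision} occurs if the transcript queries some table $g_1^{(i)}$ at two points $y\ne y'$ with $Ay=Ay'$. For a fixed transcript, this has probability at most $\tau^22^{-r}/2$ over $A$. Without a collision, the queried signs are independent and uniform in both experiments. The ratio $d\mathsf P_\omega/d\mathsf Q$ is then a ratio of two Gaussian densities. Since $C_\omega\succeq I$ and $C_*\succeq I$,
\[
\Bigl|\ln\frac{d\mathsf P_\omega}{d\mathsf Q}\Bigr|\le\frac12\bigl|\ln\det C_\omega-\ln\det C_*\bigr|+\frac12\bigl|\mathbf a^T(C_\omega^{-1}-C_*^{-1})\mathbf a\bigr|\le\frac{\tau+|\mathbf a|^2}2\,\|C_\omega-C_*\|_{\rm op}.
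\]
For a fixed transcript, bounding the operator norm by the Hilbert--Schmidt norm and using \eqref{eq:entry} gives $\E_\omega\|C_\omega-C_*\|_{\rm op}\le\tau\nu$.

Next we bound $|\mathbf a|^2$ under $\mathsf Q$. Standardize each real answer by its conditional mean and variance given the previous answers. Each standardized answer is conditionally a standard Gaussian variable. By the Cholesky factorization, the sum of their squares is $\mathbf a^TC_*^{-1}\mathbf a$, so this quantity has expectation at most $\tau$. As $C_*\preceq(1+\tau)I$, we obtain $\E_{\mathsf Q}|\mathbf a|^2\le\tau(1+\tau)$.

The total variation distance is $d_{\rm TV}(\mathsf P_\omega,\mathsf Q)=\E_{\mathsf Q}(1-d\mathsf P_\omega/d\mathsf Q)_+$. We bound the integrand by one when there is a collision, and use $(1-e^s)_+\le|s|$ otherwise. Because $\mathsf Q$ does not depend on $\omega$, we may average over $\omega$ first, with the transcript fixed. By \eqref{eq:numbers},
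\[
\E_\omega\,d_{\rm TV}(\mathsf P_\omega,\mathsf Q)\le\frac{\tau^22^{-r}}2+\frac{2\tau+\tau^2}2\,\tau\nu\le3\tau^3M^{-k/4}.
\]
For either value of the test label, the law of the transcript is thus within $3\tau^3M^{-k/4}$ of the same law $\mathsf Q$. Under $\mathsf Q$, any guess of a uniform label is correct with probability $1/2$. Averaging over the training labels and the randomness of the learner proves Theorem~\ref{thm:lower}.\qed

\section{The classical upper bound}\label{sec:upper}
Here we prove Theorem~\ref{thm:upper}. We use the truncation of Angrisani \emph{et al.}\ \cite{angrisani}, and we estimate by sampling the matrix elements that their algorithm computes exactly. In this section, $k\ge1$ denotes the truncation weight.

\subsection{Truncation}
Fix a qubit $j$ and restrict the circuit to its light cone. We represent operators by their vectors of Pauli coefficients. Let $\mathcal C_i$ be the orthogonal map $H\mapsto V_i^\dagger HV_i$. Let $\mathcal W_i$ be the $i$-th noisy round of trainable gates; it is a contraction and preserves supports. Then
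\[
f_j=\lambda\,\langle0|\,\mathcal W_1\mathcal C_1\cdots\mathcal W_\Lambda\mathcal C_\Lambda(O_j)\,|0\rangle .
\]
Let $\Pi$ be the projection onto the strings of weight at most $k$, and define $f_j^{\le k}$ by replacing each $\mathcal C_i$ with $\Pi\mathcal C_i$.

We make these replacements one at a time, from $i=\Lambda$ down to $i=1$. The $i$-th replacement changes the value by $\lambda\tr\mathcal W_i(H)\rho$. Here $\rho$ is the state before the $i$-th round, and $H$ has a coefficient vector of norm at most one, supported on weights larger than $k$. Both are independent of $\mathcal W_i$. Lemma~\ref{lem:damp} therefore gives
\begin{equation}\label{eq:trunc}
\|f_j-f_j^{\le k}\|\le\Lambda\,(2/3)^{k/2}.
\end{equation}

\subsection{Estimating the truncated circuit}
The projection $\Pi$ commutes with each $\mathcal W_i$ and fixes $O_j$. Hence $f_j^{\le k}$ involves only the contractions $\Pi\mathcal C_i\Pi$ and the explicit matrices $\Pi\mathcal W_i\Pi$. They act on a space of dimension
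\[
D\le3^k\binom{q+k}{k}\le\bigl(3e(1+q/k)\bigr)^k .
\]
An entry of $\Pi\mathcal C_i\Pi$ is a product of one factor in $[-1,1]$ for each gate, and at most $k$ of these factors differ from $0$ and $1$. For a phase gate $V$, the factor has the form $\E_y\langle y|PV^\dagger QV|y\rangle$, with $y$ uniform. Each term of this average has modulus at most one and is computed with at most two queries.

Let $0<\sigma\le1/\Lambda$. By Hoeffding's inequality, all these entries, for all $i$ and $j$, can be estimated to within $\sigma/D$ with failure probability $\gamma/3$, in time polynomial in $m$, $L$, $D$, $1/\sigma$ and $1/\gamma$. Each matrix is then known to within $\sigma$ in operator norm. On the range of $\Pi$, the functional $\langle0|\cdot|0\rangle$ has norm at most $\sqrt D$. The error in $f_j^{\le k}$ is therefore at most
\[
\sqrt D\,\bigl((1+\sigma)^\Lambda-1\bigr)\le2\Lambda\sigma\sqrt D
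\]
for every $\Theta$.

Set $\gamma'=\gamma/(16Lm^2)$. Choose $k$ to be a large constant multiple of $k_0$, so that the right-hand side of \eqref{eq:trunc} is at most $\gamma'/(2m)$, and take $\sigma=\gamma'/(4m\Lambda\sqrt D)$. Summing over $j$, dividing by $N$ and clipping to $[-m,m]$, we obtain a classically computable function $\tilde f$ with $\|f(\cdot,x)-\tilde f(\cdot,x)\|\le\gamma'$. We do the same for $x'$.

The uniform measure is invariant under translations. By \eqref{eq:shift}, the finite differences of $\tilde f$ approximate each partial derivative of $f$ to within $2\gamma'$ in $L^2$. Substituting them changes $K(x,x')$ by at most $8Lm^2\gamma'=\gamma/2$, and substituting $\tilde f$ changes $\K_0(x,x')$ by at most $2m\gamma'$. The remaining averages over $\Theta$ are estimated to within $\gamma/2$ from $\mathrm{poly}(mL/\gamma)$ samples, with failure probability $\gamma/3$. The total time is polynomial in $D$ and $mL/\gamma\le2^{k_0}$, and so it is $(2+q/k_0)^{O(k_0)}$.\qed

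\section{Conclusions}\label{sec:concl}
In the query model, the Gaussian-process regime of \cite{GDP,MGPD} admits a superpolynomial quantum advantage. The advantage is compatible with a locally scrambling initialization, with lazy training and with constant noise between the gates. With this initialization, the worst-case classical cost of the limit process is $m^{\Theta(\log(q/\log m))}$ for light cones of $q\ge C\log m$ qubits.

Two questions remain open.
\begin{itemize}
\item Is there a comparable separation, under a standard complexity assumption, when the tables are computed by circuits of polynomial size? Our polynomial $\psi$ has superpolynomially many independent coefficients, and we know no efficiently computable substitute that hides its monomials.
\item Our task is designed to put Fourier weight of low degree on a hidden set of periods. Do data that arise in applications have a structure of this kind?
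\end{itemize}

\appendix
\section{Optimality of low-weight Pauli propagation}\label{app:pauli}
For locally scrambling circuits on $q$ qubits with shallow layers, \cite[Theorem 2]{angrisani} estimates an expectation value to within $\gamma$, on all but a fraction $\gamma$ of the circuits, in time $q^{O(\log(1/\gamma))}$ per layer. Section~\ref{sec:upper} extends the method to phase gates. In that setting, no algorithm achieves an exponent of smaller order.

\begin{cor}
There is $c>0$ such that the following holds whenever $2^{-cq}\le\gamma\le c$. Consider the noiseless block of Definition~\ref{def:net} on at most $q$ qubits. Suppose that, for every $x$, a classical algorithm estimates $\varphi(\theta,x)$ to within $\gamma$ with probability at least $1-\gamma$ over a uniform $\theta$ and its own randomness. Then it makes at least
\[
\bigl(q/\log(1/\gamma)\bigr)^{c\log(1/\gamma)}
\]
queries in the worst case. The same holds if the trainable gates are Haar random.
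\end{cor}
\begin{proof}
Take $\lambda=1$ and $B=1$, so that $v=\frac2{3\pi}(2/81)^k$. Let $k$ be the largest integer with $v\ge100\gamma$, and let $M=\lfloor(q-1)/k\rfloor$. Then $k=\Theta(\log(1/\gamma))$, and both $k$ and $M$ exceed any prescribed constant if $c$ is small.

By Proposition~\ref{prop:init} and Lemma~\ref{lem:secret}, with probability at least $0.95$,
\[
\ell^{(0)}\ell^{(1)}\,\E_\theta\,\varphi(\theta,x^{(0)})\varphi(\theta,x^{(1)})\ge v/2\ge50\gamma .
\]
Clipped to $[-1,1]$, the output of the algorithm has mean absolute error at most $3\gamma$. Running it on both inputs at $O(\gamma^{-2})$ random points estimates the average above to within $7\gamma$, with probability at least $0.95$. This gives a classical learner with success probability at least $0.9$.

By Theorem~\ref{thm:lower}, that learner makes at least $M^{k/12}/2$ queries. Since $\gamma^{-2}=2^{O(k)}$ and $M$ is large, a single run needs at least $M^{k/24}$ queries. Finally, Proposition~\ref{prop:init} uses the trainable gates only through the moments in Lemma~\ref{lem:design}, which Haar-random gates share.
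\end{proof}

\end{document}
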